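\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\mah}{\mathfrak{m}}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Cov}{cov}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Learning Juntas from a Single Biased Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every $k$-junta on $d$ bits is easy to learn under most product distributions. If the distribution is fixed first and has its biases bounded away from $0$ and $1$, the known algorithms take time $d^{\Theta(\log d)}$ for $k=\Theta(\log d)$. We show that the complexity of this problem depends on the arithmetic of the bias. If every bit has mean $(1+\sqrt{1-1/k})/4$, a number within $1/(4k)$ of one half, then \emph{all} $k$-juntas can be learned in time $k^{O(k)}d\log d$. For $k=\Theta(\log d)$ this is $d^{O(\log\log d)}$, and we prove that no bounded product distribution allows statistical query algorithms to do better. We also obtain matching algorithms and statistical query lower bounds for almost every bias, where the complexity is $d^{\Theta(\sqrt{\log d})}$, and for every fixed algebraic bias, where it is $d^{\Theta(\log d)}$. The algorithm for almost every bias learns all decision trees of logarithmic depth.
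\end{abstract}

\section{Introduction}

In many learning tasks the label depends on a small, unknown part of a long input. The standard model for this is the class of \emph{$k$-juntas}, the functions $f:\{0,1\}^d\to\{0,1\}$ that depend on at most $k$ coordinates~\cite{BL97}. Trying all supports takes time about $d^k$. Under the uniform distribution, the best algorithms save a constant factor in the exponent~\cite{MOS04,Val15}, and statistical query (SQ) algorithms have cost $d^{\Omega(k)}$~\cite{BFJ94}. The central case is $k=\Theta(\log d)$, where the truth table still has polynomial size.

The hard examples for the uniform distribution are the parities. Cornacchia and Mossel~\cite{CM23} showed that a neural network learns them efficiently with a curriculum whose first step has bias at distance about $1/k$ from an endpoint of $[0,1]$. At such a bias the relevant bits are correlated with the label, and this reveals the support. They also introduced \emph{Hamming mixtures}, which use the Hamming weight of the input to switch between rules, and showed that these can defeat curricula with a bounded number of biases.

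In this paper we use both ideas on a problem in which the learner has no curriculum. All examples come from one distribution $\Ber(p)^{\otimes d}$, with $p$ bounded away from $0$ and $1$. Identify $f$ with its multilinear extension. Then
\begin{align}\label{eq:cov}
\Cov_{x\sim\Ber(p)^{\otimes d}}\big(f(x),x_i\big)=p(1-p)\cdot\partial_if(p,\dots,p).
\end{align}
The right side is a polynomial in $p$. Thus a \emph{given} nonconstant junta is correlated with one of its bits for all but finitely many $p$~\cite{MOS04}. The situation changes when the junta may depend on $p$. For instance, under $p=1/3$, the indicator that exactly one of three bits equals $1$ is uncorrelated with every bit.

Learning all juntas under a given bias was left open by Mossel, O'Donnell and Servedio~\cite{MOS04} and by Arpe and Mossel~\cite{AM10}. Kalai and Teng~\cite{KT08} likewise noted that, for decision trees, no bounded product distribution was known to be any better than the uniform one. We address the following question. Is there a bounded product distribution under which all $O(\log d)$-juntas can be learned in time $d^{o(\log d)}$, and how small can the exponent be?

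Our starting point is that the polynomials in~\eqref{eq:cov} have integer coefficients. If one of them vanishes at an algebraic number, it vanishes at all the conjugates of that number. At a bias below $1/k$, the kind used to start a curriculum in~\cite{CM23}, every nonconstant $k$-junta is correlated with some bit. Now the two numbers
\[
p_k:=\frac{1+\sqrt{1-1/k}}{4}\approx\frac12,\qquad\qquad \frac{1-\sqrt{1-1/k}}{4}\approx\frac1{8k}
\]
are conjugate. Hence the nearly uniform bias $p_k$ inherits the correlations of the easy bias, although the learner never samples from the latter. The transfer costs a factor $k^{O(k)}$. This algorithm has a short proof. Most of our work goes into showing that the factor cannot be avoided, and into finding the complexity under a typical bias.

\paragraph{Contributions.} For $k=\Theta(\log d)$, we prove the following.
\begin{enumerate}
\item Under the bias $p_k$, all $k$-juntas are exactly learnable in time $d^{O(\log\log d)}$.
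\item Under every bounded product distribution, SQ algorithms have cost $d^{\Omega(\log\log d)}$.
\item Under almost every bias, all decision trees of depth $k$ are exactly learnable in time $d^{O(\sqrt{\log d})}$. SQ algorithms have cost $d^{\Omega(\sqrt{\log d})}$, already for juntas.
\item Under every fixed algebraic bias, such as $1/3$, SQ algorithms have cost $d^{\Omega(\log d)}$.
\end{enumerate}
The lower bounds are for the SQ model. We do not obtain a faster algorithm for the uniform distribution itself.

\subsection{Related Work}

\textbf{Learning juntas under a fixed distribution.} Under the uniform distribution, \cite{MOS04} gave an algorithm with running time about $d^{0.7k}$. Valiant~\cite{Val15} improved this to about $d^{0.6k}$, and obtained about $d^{0.8k}$ in the presence of noise. Decision trees of depth $k$ are learnable in time $d^{O(k)}$ under any distribution~\cite{EH89}. Vardi~\cite{Var26} recently derived hardness of PAC learning juntas and decision trees from subexponential LWE. The observation following~\eqref{eq:cov} implies that a transcendental bias admits running time $F(k)\poly(d)$ for some function $F$, but by itself this gives no gain at $k=\Theta(\log d)$. To our knowledge, no $d^{o(\log d)}$ algorithm for that case was known under any bounded product distribution.

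\textbf{Smoothed analysis.} If the target is fixed and the $d$ biases are then perturbed independently, decision trees and DNFs are learnable in polynomial time~\cite{KT08,KST09}. For juntas there are related results for ID3~\cite{BDM20}, for gradient methods~\cite{CMM25} and for Markov random fields~\cite{CK25}. In these works the good distributions depend on the target. Our second result shows that, for SQ algorithms and bounded product distributions, this dependence cannot be removed.

\textbf{Learning from several biases.} Access to $r$ different biases divides the exponent for juntas by $r$~\cite{AM10}. Models in which the training distribution is chosen are studied in~\cite{HRB09,CM23,MAC26}. Kalai, Samorodnitsky and Teng~\cite{KST09} learn decision trees of logarithmic depth when each example has its own bias, drawn from an interval. Our algorithm for trees follows them in recovering an integer polynomial exactly from its behaviour as a function of the bias. What is new is that one bias determines this behaviour.

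\textbf{Tools.} We use Liouville's inequality, the separation of roots given by the discriminant, and a counting argument in the style of Mahler~\cite{Mah32}. Our hard functions use von Neumann's pairing of biased bits~\cite{vN51} and resilient functions built from linear codes~\cite{CGH85}. The passage from small Fourier coefficients to SQ bounds is the second moment method of~\cite{BFJ94}.

\section{Definitions and Main Results}

Logarithms are natural, and $H(x):=\sum_ix_i$ is the Hamming weight. For $S\subseteq[d]$ we write $\partial_Sf$ for the mixed derivative of the multilinear extension of $f$. For a scalar $z$ we abbreviate $f(z):=f(z,\dots,z)$, and similarly $\partial_Sf(z)$. Thus $f(p)$ is the mean of $f$ under $\Ber(p)^{\otimes d}$. We call $z\mapsto f(z)$ the \emph{bias polynomial} of $f$. If the $x_i$ are independent with means $p_i$, then
\begin{align}\label{eq:fourier}
\E\Big[f(x)\prod_{i\in S}\frac{x_i-p_i}{p_i(1-p_i)}\Big]=\partial_Sf(p_1,\dots,p_d).
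\end{align}
Throughout, $\beta\in(0,1/2)$ is a constant. A product distribution is \emph{bounded} if all its means lie in $[\beta,1-\beta]$.

\begin{definition}[Exact learning]
An algorithm learns a class exactly under $\cD$ if, for every $f$ in the class, given independent examples $(x,f(x))$ with $x\sim\cD$, it outputs a representation of $f$ with probability at least $1-\delta$. The algorithm knows $k$ and the biases of $\cD$.
\end{definition}

\begin{theorem}[Main positive result, informal]
Let $k=O(\log d)$. All $k$-juntas can be learned exactly in time $d^{O(\log\log d)}$ under the bias $p_k$, and in time $d^{O(\sqrt{\log d})}$ under almost every bias.
\end{theorem}

The second statement holds under an explicit condition on the bias. For a polynomial $P=a\prod_j(z-\alpha_j)$, let $|P|_1$ be the sum of the absolute values of its coefficients. Let $\mah(P):=|a|\prod_j\max(1,|\alpha_j|)$ be its Mahler measure. Recall that $\mah$ is multiplicative, that $\mah(P)\geq1$ for nonzero $P\in\bZ[z]$, and that
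\begin{align}\label{eq:mahler}
\mah(P)\leq|P|_1\leq2^{\deg P}\,\mah(P).
\end{align}
The \emph{size} of $P$ is $\max(\deg P,\log|P|_1)$. The size of a product is at most the sum of the sizes. For an algebraic number $\alpha$ with minimal polynomial $Q\in\bZ[z]$, we put $s(\alpha):=\deg Q+\log\mah(Q)$.

\begin{definition}[Diophantine bias]
A number $p\in(0,1)$ is Diophantine, with constant $A$, if $|p-\alpha|\geq\exp(-A\,s(\alpha)^2)$ for every algebraic number $\alpha$.
\end{definition}

Almost every $p$ is Diophantine (Lemma~\ref{lem:ae}). Our lower bounds are in the model of~\cite{Kea98}, and they hold even for approximate learning.

\begin{definition}[SQ cost]
An SQ algorithm makes $q\geq1$ adaptive queries $\psi:\{0,1\}^d\times\{0,1\}\to[-1,1]$. For each it receives $\E_{x\sim\cD}\,\psi(x,f(x))$ up to an error $\tau\leq1$. Its cost is $q/\tau^2$. We denote by $\mathrm{SQ}_k(\cD)$ the infimum of the costs of the algorithms that, for every $k$-junta $f$ and all valid answers, output with probability at least $2/3$ a hypothesis with error at most $1/32$ under $\cD$.
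\end{definition}

\begin{theorem}[Main negative result, informal]
Let $k=\Theta(\log d)$. The SQ cost of learning $k$-juntas is $d^{\Omega(\log\log d)}$ under every bounded product distribution. It is $d^{\Omega(\sqrt{\log d})}$ under every Diophantine bias and $d^{\Omega(\log d)}$ under every fixed algebraic bias.
\end{theorem}

Formal statements are given in Sections~\ref{sec:pos} and~\ref{sec:neg}.

\section{Learning from One Bias}\label{sec:pos}

\subsection{A Quadratic Bias}

\begin{theorem}[Quadratic bias]\label{thm:quad}
Let $2\leq k\leq d$. The class of $k$-juntas can be learned exactly under $\Ber(p_k)^{\otimes d}$ from $k^{O(k)}\log(d/\delta)$ examples, in time $k^{O(k)}d\log(d/\delta)$. Moreover, $\mathrm{SQ}_k(\Ber(p_k)^{\otimes d})\leq k^{O(k)}d$.
\end{theorem}

The algorithm repeatedly looks for a bit that is correlated with the label, conditionally on the bits found so far. Its running time is polynomial for $k=O(\log d/\log\log d)$. The proof is in Appendix~\ref{app:quad}.

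\begin{remark}
Such biases exist near every $p_0\in[\beta,1-\beta]$. Take a prime $N\in[Ck,2Ck]$, with $C$ large in terms of $\beta$, and let $a=\lceil p_0N\rceil$. Then $Nz^2-az+1$ is irreducible. One of its roots lies in $(0,2/a)\subseteq(0,1/k)$, and the other is $p_0+O(1/k)$. The proof of Theorem~\ref{thm:quad} applies to the latter root.
\end{remark}

\subsection{A Typical Bias}

The bias $p_k$ changes with $k$. The next theorem concerns a bias that is fixed once and for all. It covers decision trees of depth $k$, which include all $k$-juntas and may have $2^k-1$ relevant coordinates.

\begin{theorem}[Typical bias]\label{thm:typ}
Let $p$ be Diophantine. Decision trees of depth $k$ can be learned exactly under $\Ber(p)^{\otimes d}$ in time
\[
\exp\big(O_p(k\sqrt{\log d})\big)\cdot\poly(d,\log(1/\delta)).
\]
For $p=1/\pi$ the same holds with $O(k\sqrt{\log d}\,\log\log d)$ in the exponent.
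\end{theorem}

The Hamming weight of an example fluctuates by about $\sqrt d$. This lets us estimate a bias polynomial on a disc of radius $d^{-1/2}$ around $p$. We show that two different integer polynomials of size $O(k)$ differ on this disc by at least $\exp(-O(k\sqrt{\log d}))$. The bias polynomial can therefore be recovered exactly. We then read off the monomials of the target from the behaviour of such polynomials at bias $0$. The full proof is in Appendix~\ref{app:typ}.

\section{Lower Bounds}\label{sec:neg}

\begin{theorem}\label{thm:neg}
The following hold with constants $c,C>0$ that depend only on $\beta$ in (a), and only on $p$ in (b) and (c).
\begin{enumerate}
\item[(a)] If $\cD$ is any bounded product distribution and $C\leq k\leq(\log d)^2$, then $\mathrm{SQ}_k(\cD)\geq k^{ck}$.
\item[(b)] If $p$ is Diophantine, $d\geq C$ and $C\sqrt{\log d}\leq k\leq d^{1/4}$, then $\mathrm{SQ}_k(\Ber(p)^{\otimes d})\geq\exp(ck\sqrt{\log d})$.
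\item[(c)] If $p\in(0,1)$ is algebraic and $C\leq k\leq d^{1/4}$, then $\mathrm{SQ}_k(\Ber(p)^{\otimes d})\geq d^{ck}$.
\end{enumerate}
\end{theorem}

In (a) the biases may differ from each other and may depend on $k$ and $d$.

The proof, in Appendix~\ref{app:neg}, starts from an integer polynomial $M$ that is small at $p$. If $M(p)$ is not too small, we use it as the base of a number system to build a nearly fair coin from few bits. The hard junta is then a parity of such coins. If $M(p)$ is tiny or zero, the hard junta is a Hamming mixture in an extended sense. The Hamming weight of $(x_1\oplus x_2,x_3\oplus x_4,\dots)$ selects a rule, and each rule is a function of a few long parities. We choose the rules so that a high power of $M$ divides the derivative of the bias polynomial.

\begin{remark}
For Diophantine $p$ there is also evidence of hardness outside the SQ model. Appendix~\ref{app:end} gives, for each constant $a$, a Boolean function $h$ of $O(\sqrt{\log d})$ bits with $|h(p)-1/2|\leq d^{-a}$. Replace each bit of a uniform example by a block of $\Ber(p)$ bits, conditioned on $h$ being equal to that bit. The result is within $d^{1-a}$ of a $\Ber(p)$ string in total variation. Hence a polynomial time algorithm that learns $(\log d)$-juntas exactly under the bias $p$ gives one for $\Omega(\sqrt{\log d})$-juntas under the uniform distribution.
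\end{remark}

\section{Conclusion and Future Work}

For juntas of logarithmic size, the easiest bounded product distribution has SQ complexity $d^{\Theta(\log\log d)}$. A typical bias is harder than this, and a fixed rational bias is as hard as the uniform one, up to the constant in the exponent.

Several questions remain. We do not know whether decision trees of depth $k$ can be learned in time $k^{O(k)}\poly(d)$ under $p_k$. Lemma~\ref{lem:conj} has an analogue for trees, but the variable it finds need not be close to the root. We have not classified the null set of transcendental biases that are not Diophantine. Finally, it would be interesting to know whether gradient descent on a standard network attains the bound of Theorem~\ref{thm:quad}.

\appendix

\section{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

\subsection{First Step: Transferring a Correlation}

\begin{lemma}\label{lem:conj}
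Let $p\in(0,1)$ and $p'\in(0,1/k)$ be the roots of an irreducible quadratic integer polynomial with leading coefficient $N>0$. For every nonconstant $f:\{0,1\}^k\to\{0,1\}$ there is an $i$ with $|\partial_if(p)|\geq N^{-k}$.
\end{lemma}

\begin{proof}
Replacing $f$ by $1-f$ if necessary, assume $f(0,\dots,0)=0$. Then $f(z)$ is a nonempty sum of terms $z^w(1-z)^{k-w}$ with $w\geq1$. Such a term has derivative $z^{w-1}(1-z)^{k-w-1}(w-kz)$, which is positive on $(0,1/k)$. Since $\frac{d}{dz}f(z)=\sum_i\partial_if(z)$, there is an $i$ such that $P(z):=\partial_if(z)$ is nonzero at $p'$.

The polynomial $P$ has integer coefficients, so it is also nonzero at $p$. The resultant $N^{\deg P}P(p)P(p')$ is therefore a nonzero integer. Finally $|P(p')|\leq1$, because $P(p')$ is a difference of two probabilities.
\end{proof}

The number $p_k$ is a root of $16kz^2-8kz+1$. This polynomial is irreducible, since $k(k-1)$ is not a square for $k\geq2$. Its other root lies in $(0,1/(4k)]$. So Lemma~\ref{lem:conj} applies with $N=16k$. Note also that $2/5\leq p_k\leq1/2$.

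\subsection{Second Step: Recovering the Support}

Let $p=p_k$ and $\tau:=(40k)^{-k}/15$. We maintain a set $R$ of relevant coordinates, initially empty. For $a\in\{0,1\}^R$, let $f_a$ be the restriction of $f$ to $x_R=a$. For $i\notin R$, equation~\eqref{eq:fourier} gives
\[
Z_{a,i}:=\E\big[f(x)\mathds 1(x_R=a)(x_i-p)\big]=\pr(x_R=a)\,p(1-p)\,\partial_if_a(p).
\]
If $i$ is irrelevant, then $Z_{a,i}=0$. If $f_a$ is nonconstant, Lemma~\ref{lem:conj} gives an $i$ with
\[
|Z_{a,i}|\geq(2/5)^k\cdot\tfrac15\cdot(16k)^{-k}=3\tau .
\]

In each round we estimate all the $Z_{a,i}$ within $\tau$. We add to $R$ every $i$ for which some estimate has absolute value at least $2\tau$. Only relevant coordinates are added, and if none is added then every $f_a$ is constant. This happens after at most $k+1$ rounds. At that point $\E[f(x)\mathds 1(x_R=a)]$ is either $0$ or at least $(2/5)^k$, so estimating it within $\tau$ determines $f_a$.

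We have made $O(k2^kd)$ statistical queries of tolerance $\tau$. By Hoeffding's inequality and a union bound, $O(\tau^{-2}(k+\log(d/\delta)))$ fresh examples per round answer all of them with probability at least $1-\delta$. \qed

\section{Proof of Theorem~\ref{thm:typ}}\label{app:typ}

\subsection{Proof Setup}

We may assume $d\geq8$. In this appendix $\rho:=d^{-1/2}$ and $\ell:=\log(1/\rho)\geq1$, and constants may depend on $p$. For a polynomial $P$, put
\[
P^{[j]}:=\frac{P^{(j)}(p)}{j!},\qquad\|P\|:=\max_{j\geq0}|P^{[j]}|\rho^j .
\]
Let $\eta(K)$ be the minimum of $\|P\|$ over the nonzero integer polynomials of size at most $K$. Considering the leading coefficient shows that $\eta(K)\geq\rho^K$. We first improve this bound, and then give an algorithm whose running time is governed by $\eta(12k)^{-2}$.

We describe the algorithm with exact real arithmetic. All accuracies that occur are at least $d^{-O(k)}$, so $\poly(k,\log d)$ digits of $p$ and $\rho$ suffice.

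\subsection{First Step: Integer Polynomials on a Small Disc}

\begin{lemma}\label{lem:ae}
Almost every $p\in(0,1)$ is Diophantine.
\end{lemma}

\begin{proof}
Let $n$ be a positive integer. If $s(\alpha)\leq n$, then by~\eqref{eq:mahler} the minimal polynomial of $\alpha$ has size at most $n$. So there are at most $n(2e^n+1)^{n+1}$ such numbers $\alpha$. The real numbers within $e^{-3n^2}$ of one of them form a set whose measure is summable in $n$. By the Borel--Cantelli lemma, almost every $p$ avoids these sets for all $n\geq n_0(p)$. Given $\alpha$, apply this with $n=\max(n_0,\lceil s(\alpha)\rceil)\leq(n_0+1)s(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $p$ be Diophantine with constant $A$, and let $P$ be a nonzero integer polynomial of size at most $K$. Then
\[
|P(p)|\geq\exp\big(-4(A+1)K^2\big),\qquad\|P\|\geq\frac{1}{K+1}\exp\big(-2(2+\sqrt A)K\sqrt\ell\big).
\]
For $p=1/\pi$ we have $\|P\|\geq\exp(-O(K\sqrt\ell\log(2\ell)))$.
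\end{lemma}

\begin{proof}
Let $Q=a\prod_{j=1}^n(z-\alpha_j)$ be a nonconstant irreducible factor of $P$ in $\bZ[z]$, and let $s:=n+\log\mah(Q)$. Order the roots by increasing distance from $p$, and put $y_j:=\max(0,-\log|p-\alpha_j|)$. For $i<j$,
\[
|\alpha_i-\alpha_j|\leq2\max(1,|\alpha_i|)\max(1,|\alpha_j|)\,e^{-y_j}.
\]
This is clear if $y_j=0$, and otherwise it follows from $|\alpha_i-\alpha_j|\leq2|p-\alpha_j|$. The discriminant of $Q$ is a nonzero integer, so
\[
1\leq|a|^{n-1}\prod_{i<j}|\alpha_i-\alpha_j|\leq2^{n(n-1)/2}\,\mah(Q)^{n-1}\exp\Big(-\sum_j(j-1)y_j\Big).
\]
Hence
\begin{align}\label{eq:repel}
\sum_j(j-1)y_j\leq s^2 .
\end{align}
Since $y_1\leq As^2$, we get $|Q(p)|\geq\exp(-(A+1)s^2)$. The values of $s$ for the factors of $P$, counted with multiplicity, sum to at most $\deg P+\log\mah(P)\leq2K$. This proves the first bound.

For the second bound, note that
\[
\mah\big(Q(p+\rho z)\big)=|a|\prod_j\max(\rho,|p-\alpha_j|)\geq\exp\Big(-\sum_j\min(\ell,y_j)\Big).
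\]
In the last sum, the terms with $1\leq j-1\leq s/\sqrt\ell$ contribute at most $s\sqrt\ell$. By~\eqref{eq:repel}, so do the terms with $j-1>s/\sqrt\ell$. The first term is at most $\sqrt{\ell y_1}\leq s\sqrt{A\ell}$. We now multiply over the factors of $P$ and use $\mah(P(p+\rho z))\leq(K+1)\|P\|$.

For $p=1/\pi$ we use the following transcendence measure~\cite{NW96}. There is an absolute constant $C$ such that every nonzero integer polynomial $Q$ of degree at most $n$, with $|Q|_1\leq L$ and $L\geq3$, satisfies
\[
|Q(\pi)|\geq\exp\big(-Cn(\log L+n\log n)(1+\log n)\big).
\]
Applied to the reversal of our factor $Q$, it gives $|Q(p)|\geq\exp(-O(s^2\log^2(2s)))$. Also $|Q(p)|\leq e^s|p-\alpha_1|$, so $y_1=O(s^2\log^2(2s))$. If $s\geq\sqrt\ell$, then $\min(\ell,y_1)\leq s\sqrt\ell$. Otherwise $\min(\ell,y_1)\leq\sqrt{\ell y_1}=O(s\sqrt\ell\log(2\ell))$. The other terms are bounded as before.
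\end{proof}

\subsection{Second Step: Recovering a Bias Polynomial}

\begin{lemma}\label{lem:recover}
Let $K\geq1$ be an integer and let $0<\eta\leq\eta(4K)$. Let $\varphi$ be a multilinear polynomial in at most $d$ variables, of degree at most $K$, with integer coefficients whose absolute values sum to at most $e^K$. From $2^{O(K)}\eta^{-2}\log(2/\delta)$ examples $(x,\varphi(x))$ at bias $p$, one can compute the bias polynomial of $\varphi$ exactly with probability at least $1-\delta$. The time is $\poly(d,K,\log(1/\eta))$ per example.
\end{lemma}

\begin{proof}
Let $\Phi$ be the bias polynomial, and let $\xi_i:=(x_i-p)/(p(1-p))$. Let $\sigma_j(\xi)$ be the $j$-th elementary symmetric polynomial of the $\xi_i$, which is a function of $H(x)$. By~\eqref{eq:fourier},
\[
\Phi^{[j]}=\sum_{|S|=j}\partial_S\varphi(p)=\E[\varphi(x)\sigma_j(\xi)].
\]
The products $\prod_{i\in S}\xi_i$ are orthogonal, so
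\[
\E\big[(\rho^j\varphi(x)\sigma_j(\xi))^2\big]\leq e^{2K}d^{-j}\binom dj\big(p(1-p)\big)^{-j}=2^{O(K)}\qquad(j\leq K).
\]
Put $\epsilon:=e^{-2K}\eta/2$. Taking medians of means, we obtain numbers $u_j$ with $|u_j-\rho^j\Phi^{[j]}|\leq\epsilon$ for all $0\leq j\leq K$.

Map each integer polynomial $P=\sum_{j\leq K}a_jz^j$ to the vector
\[
v(P):=\big((\rho^jP^{[j]})_{j\leq K},\ (\epsilon e^{-K}a_j)_{j\leq K}\big).
\]
These vectors form a lattice of rank $K+1$, and $v(\Phi)$ is within $\sqrt{2K+2}\,\epsilon$ of $(u,0)$. Babai's algorithm~\cite{Bab86} finds, in polynomial time, a lattice point $v(P)$ whose distance from $(u,0)$ is at most $2^{(K+1)/2}$ times the minimum. Then
\[
|v(P-\Phi)|_2\leq(1+2^{(K+1)/2})\sqrt{2K+2}\,\epsilon\leq e^{2K}\epsilon .
\]
The first block of coordinates gives $\|P-\Phi\|\leq\eta/2$. The second gives $|P-\Phi|_1\leq\sqrt{K+1}\,e^{3K}\leq e^{4K}$. By the definition of $\eta(4K)$, we have $P=\Phi$.
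\end{proof}

\subsection{Third Step: Recovering the Tree}

Let $f$ be a decision tree of depth $k$. Summing over its leaves shows that $f$ has degree at most $k$, and integer coefficients whose absolute values sum to at most $4^k$. We maintain a sum $h$ of some of the terms of $f$, starting from $h=0$, and we put $g:=f-h$.

For $|S|\leq k$, let $g_S$ be $g$ with the coordinates in $S$ set to $1$. We can sample its values by rejection, at a cost of $p^{-k}$. Both $g_S$ and the multilinear form of $g_S^2$ satisfy the assumptions of Lemma~\ref{lem:recover} with $K=3k$. Writing $1_U$ for the indicator vector of $U$, the bias polynomial of $g_S^2$ is
\[
\sum_{U\supseteq S}g(1_U)^2\,z^{|U|-|S|}(1-z)^{d-|U|}.
\]
We can therefore compute its order of vanishing at $0$, which is
\[
\nu(S):=\min\{|U|-|S|:\ U\supseteq S,\ g(1_U)\neq0\}.
\]

If $\nu(\emptyset)=\infty$, then $h=f$ and we stop. Otherwise $\nu(\emptyset)\leq k$ is the least degree of a monomial of $g$. Whenever $0<\nu(S)<\infty$, some $i\notin S$ satisfies $\nu(S\cup\{i\})=\nu(S)-1$. Adding such coordinates one at a time, we reach a set $S$ with $|S|=\nu(\emptyset)$ and $g(1_S)\neq0$. As $g$ has no monomials of smaller degree, $g(1_S)$ is the coefficient of $\prod_{i\in S}x_i$ in $g$. It is also the value at $0$ of the bias polynomial of $g_S$. We compute it and add this term to $h$.

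The number of calls to Lemma~\ref{lem:recover} is $O(4^kkd)$. We use fresh examples for each call and divide $\delta$ among the calls. Taking for $\eta$ the lower bound on $\eta(12k)$ from Lemma~\ref{lem:disc} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

\subsection{Proof Setup}

\begin{definition}[Flat function]
A Boolean function $f$ is $(p,\rho,\epsilon)$-flat if $1/16\leq f(p)\leq15/16$ and $|\partial_Sf(p)|\,\rho^{|S|}\leq\epsilon$ for every nonempty $S$.
\end{definition}

Adding irrelevant variables preserves flatness. Every Boolean $f$ satisfies $|\partial_Sf(p)|\leq2^{|S|}$, and so does $1-2f$.

\begin{lemma}\label{lem:sq}
Let $\rho\leq1$, and let $\cD$ be a product distribution in which at least $k/\rho^2$ coordinates have means within $\rho$ of $p$. If there is a $(p,\rho,\epsilon)$-flat function on at most $k$ bits, then $\mathrm{SQ}_k(\cD)\geq10^{-4}\,8^{-k}\epsilon^{-2}$.
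\end{lemma}

\begin{proof}
Let $I$ be this set of coordinates. Let $f$ be the flat function, regarded as a function of $k$ bits, and let $\mu:=f(p)$. For a uniformly random injection $\iota:[k]\to I$, let $f_\iota$ be $f$ applied to the coordinates $\iota(1),\dots,\iota(k)$.

Consider the orthonormal basis $\prod_{i\in S}(x_i-p_i)/\sqrt{p_i(1-p_i)}$ of $L^2(\cD)$. The coefficient of $f_\iota-\mu$ at $S$ vanishes unless $S\subseteq\iota([k])$. In that case, by~\eqref{eq:fourier} and Taylor expansion at $(p,\dots,p)$, its absolute value is at most
\[
\sum_{U\supseteq S,\ U\neq\emptyset}|\partial_Uf_\iota(p)|\,\rho^{|U|-|S|}\leq2^k\epsilon\rho^{-|S|}.
\]
Moreover $\pr(S\subseteq\iota([k]))\leq(k/|I|)^{|S|}\leq\rho^{2|S|}$. We apply Cauchy--Schwarz over the $2^k$ subsets of $\iota([k])$, and then Parseval's identity. For every function $\varphi$ with $|\varphi|\leq2$, this gives
\begin{align}\label{eq:second}
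\E_\iota\langle\varphi,f_\iota-\mu\rangle^2\leq2^k\sum_S\hat\varphi(S)^2\,4^k\epsilon^2\leq4\cdot8^k\epsilon^2 .
\end{align}

Fix the coins of the algorithm, and consider the run in which each query is answered as if the label were an independent $\Ber(\mu)$ bit. This run does not depend on $\iota$. The answer to $\psi$ has error $|\langle\varphi,f_\iota-\mu\rangle|$, where $\varphi=\psi(\cdot,1)-\psi(\cdot,0)$. By~\eqref{eq:second}, all answers are valid except with probability $4\cdot8^k\epsilon^2q/\tau^2$.

The output $h$ of this run has error at least $\min(\mu,1-\mu)-|\langle1-2h,f_\iota-\mu\rangle|$. By~\eqref{eq:second}, this exceeds $1/32$ except with probability $4\cdot8^k\epsilon^2\cdot32^2$. An oracle may give the above answers whenever they are valid. Averaging over the coins, a successful algorithm must satisfy $2/3\leq4\cdot8^k\epsilon^2(q/\tau^2+1024)$. Since $q/\tau^2\geq1$, the claim follows.
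\end{proof}

\begin{lemma}\label{lem:dirichlet}
For every $p\in[0,1]$ and every integer $b\geq4$, there is a nonzero integer polynomial $M$ of size at most $b$ with $|M(p)|\leq e^{-b^2/3}$.
\end{lemma}

\begin{proof}
There are more than $e^{b(b+1)/2}$ polynomials of degree at most $b$ with integer coefficients in $[0,e^{b/2}]$. Their values at $p$ lie in $[0,(b+1)e^{b/2}]$. Let $M$ be the difference of two whose values are closest. Then $|M|_1\leq(b+1)e^{b/2}\leq e^b$, and $|M(p)|\leq(b+1)e^{b/2}/(e^{b(b+1)/2}-1)\leq e^{-b^2/3}$.
\end{proof}

\subsection{First Construction: Parities of Nearly Fair Coins}

\begin{lemma}\label{lem:coin}
There is an integer $C_1=C_1(\beta)$ with the following property. Let $p\in[\beta,1-\beta]$, let $B\geq1$ be an integer, and let $J\leq e^B$. Let $P_0=1,P_1,\dots,P_J$ be integer polynomials of size at most $B$ with $|P_{j-1}(p)|\leq e^B|P_j(p)|$ for $1\leq j\leq J$. Suppose that $\lambda:=|P_J(p)|\leq1/4$.

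Then some Boolean function $h$ on $C_1B$ bits satisfies $|h(p)-1/2|\leq\lambda$. For $t\geq1$ and $\rho\leq1/2$, the parity of $t$ copies of $h$ on disjoint blocks is $(p,\rho,(2\max(\lambda,\rho))^t)$-flat.
\end{lemma}

\begin{proof}
Let $n=C_1B$. We will choose integers $0\leq a_w\leq\binom nw$ and let $h$ equal $1$ on exactly $a_w$ inputs of Hamming weight $w$. The choice $a_w=\lfloor\binom nw/2\rfloor$ gives mean $1/2-\gamma$, where $0\leq\gamma\leq(n+1)(1-\beta)^n$. We correct this error on $B+1$ consecutive weights.

Let $w_1$ be a mode of $\Bin(n-B,p)$, and let $\kappa:=p^{w_1}(1-p)^{n-B-w_1}\leq(1-\beta)^{n-B}$. For $0\leq i\leq B$,
\begin{align}\label{eq:room}
\binom n{w_1+i}\geq\binom{n-B}{w_1}\geq\frac1{(n+1)\kappa}.
\end{align}
Starting from $\gamma/\kappa$, subtract the nearest integer multiple $c_jP_j(p)$, for $j=0,\dots,J$ in turn. After step $j$ the remainder has absolute value at most $|P_j(p)|/2$. So $|c_0|\leq\gamma/\kappa+1$, and $|c_j|\leq e^B$ for $j\geq1$. The polynomial $P:=\sum_jc_jP_j$ satisfies
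\[
|P(p)-\gamma/\kappa|\leq\lambda,\qquad|P|_1\leq\gamma/\kappa+1+e^{3B}.
\]
Write $P(z)=\sum_{i=0}^Bu_iz^i(1-z)^{B-i}$. The $u_i$ are integers with $|u_i|\leq2^B|P|_1$. If $C_1$ is large enough, then
\[
\kappa(|u_i|+1)\leq2^B(n+3+e^{3B})(1-\beta)^{n-B}\leq\frac1{2(n+1)}.
\]
By~\eqref{eq:room}, we may add $u_i$ to $a_{w_1+i}$ and stay in the allowed range. Then $h(p)=1/2-\gamma+\kappa P(p)$, which is within $\lambda$ of $1/2$.

The parity $f$ of the copies satisfies $1-2f=\prod(1-2h)$, so $\rho^{|S|}\partial_S(1-2f)(p)$ is a product over the blocks. A block disjoint from $S$ contributes at most $2\lambda$ in absolute value. A block meeting $S$ in $j\geq1$ coordinates contributes at most $(2\rho)^j\leq2\rho$. Taking $S=\emptyset$ also shows that $f(p)\in[1/4,3/4]$.
\end{proof}

\subsection{Second Construction: Hamming Mixtures}

\begin{lemma}\label{lem:mix}
There is a constant $C_2=C_2(\beta)\geq3$ with the following property. Let $b,t\geq1$ be integers, and let $M$ be a nonzero integer polynomial of size at most $b$. There is a Boolean function $f$ on $n\leq e^{C_2b}\,t$ bits that, for all $p\in[\beta,1-\beta]$ and $0<\rho\leq1/2$, is $(p,\rho,\epsilon)$-flat with
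\[
\epsilon=20^n\big(|M(p)|+e^{3b}\rho\big)^t .
\]
\end{lemma}

\begin{proof}
We group the bits in pairs, and call a pair \emph{mixed} if its two bits differ. At bias $z$ this happens with probability $v=2z(1-z)$. We write $\zeta=v/(1-v)$.

\paragraph{Changing variables.} The polynomial $M(z)M(1-z)$ is symmetric in $z$ and $1-z$. Hence there is a nonzero $Q\in\bZ[v]$, of degree at most $b$, with
\[
Q(2z(1-z))=2^bM(z)M(1-z).
\]
Every $v$ with $|v|=1$ equals $2z(1-z)$ for some $|z|\leq1$. So $|Q|\leq(2e)^{2b}$ on the unit circle, and $|Q|_1\leq(b+1)(2e)^{2b}$. Write $(1+\zeta)^bQ(\zeta/(1+\zeta))=\zeta^aR(\zeta)$, with $R\in\bZ[\zeta]$ and $r:=R(0)\neq0$. Then $\deg R\leq b-a$, and
\begin{align}\label{eq:QR}
Q(v)=v^a(1-v)^{b-a}R(\zeta),\qquad|R|_1\leq2^b|Q|_1\leq E:=e^{5b}.
\end{align}

Let $U$ be the Taylor polynomial of degree $t-1$ of $R^{-t}$ at $0$. Since $|R|\geq1/2$ on the disc $|\zeta|\leq1/(2E)$, Cauchy's estimate gives $|U|_1\leq(4E)^t$. The $i$-th coefficient of $U$ lies in $r^{-t-i}\bZ$. With $D:=(b+1)t$, we obtain
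\[
V:=R^tU=1+\sum_{i=t}^DV_i\zeta^i,\qquad|V|_1\leq(4E^2)^t,\qquad r^{2t}V\in\bZ[\zeta].
\]
We set $V_0=1$, and $V_i=0$ for all other indices outside $[t,D]$.

\paragraph{The mean of each rule.} Let $\Lambda:=\lceil32E^2/\beta\rceil$. For an integer $\theta\geq10$ chosen below, put $w_0:=\theta D$ and $m:=\Lambda w_0$. For $0\leq i\leq D$ define
\[
\gamma_i:=V_i\,\frac{\binom{m-1}{w_0}}{\binom{m-1}{w_0+i}}=V_i\prod_{j=1}^i\frac{w_0+j}{m-w_0-j}=V_i\,\frac{\binom{w_0+i}i}{\binom{m-1-w_0}i}.
\]
Each factor in the product is at most $4/\Lambda$. So $\gamma_0=1$ and $\sum_{i\geq1}|\gamma_i|\leq(16E^2/\Lambda)^t\leq1/2$.

The number $\binom{m-1-w_0}i$ divides $\binom{m-1-w_0}D\binom Di$, and $\binom Di$ divides $\lcm(1,\dots,D)$. Hence all the $N\gamma_i$ are integers, where
\[
N:=r^{2t}\binom{m-1-w_0}D\lcm(1,\dots,D).
\]
Since $\lcm(1,\dots,D)\leq3^D$~\cite{Han72}, we have $\log N\leq D(10+\log(3e\Lambda\theta))$. Let $s:=\lceil\log_2N\rceil+1$. As $\log\Lambda=O_\beta(b)$, we can choose $\theta=O_\beta(b)$ such that $s\leq w_0/2$. The number of bits is $n:=2m=2\Lambda\theta(b+1)t\leq e^{C_2b}t$.

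For $0\leq w\leq m$, put
\[
G(w):=2^{-s}N\sum_{0\leq i\leq D,\ i<w-w_0}\gamma_i .
\]
Then $2^sG(w)$ is an integer. We have $G(w)=0$ for $w\leq w_0$, and $1/8\leq G(w)\leq3/4$ for $w>w_0$.

\paragraph{The function.} Since $t\leq w_0/10$, we have $2^s\sum_{i\leq t}\binom{w_0}i<2^{w_0}$. By a union bound over a random matrix, there is an $s\times w_0$ matrix $L$ over $\mathbb F_2$ in which every nontrivial combination of rows has more than $t$ nonzero entries.

Let $w(x)$ be the number of mixed pairs of $x\in\{0,1\}^{2m}$. If $w(x)\leq w_0$, set $f(x)=0$. Otherwise let $o(x)\in\mathbb F_2^{w_0}$ list the first bits of the first $w_0$ mixed pairs. Read $Lo(x)$ as an integer in $[0,2^s)$, and set
\[
f(x):=\mathds 1\big(Lo(x)<2^sG(w(x))\big).
\]

Let $|S|\leq t$. Condition on the set of mixed pairs, on the values of the other pairs, and on $x_S$. If $w(x)>w_0$, then at most $t$ entries of $o(x)$ are fixed, and the others are independent and uniform. By the choice of $L$, the vector $Lo(x)$ is uniform. So in all cases the conditional mean of $f$ is $G(w(x))$. By~\eqref{eq:fourier},
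\begin{align}\label{eq:fG}
\partial_Sf(p)=\partial_S(G\circ w)(p)\qquad\text{for all }|S|\leq t.
\end{align}
Put $u:=2p(1-p)\geq\beta$. Then $w(x)\sim\Bin(m,u)$ has mean at least $32w_0$, so it exceeds $w_0$ with probability at least $1/2$. Thus $1/16\leq f(p)\leq3/4$.

\paragraph{Divisibility.} Let $\Gamma(v):=\sum_w\binom mwG(w)v^w(1-v)^{m-w}$. By the definition of the $\gamma_i$,
\begin{align*}
\Gamma'(v)&=m\sum_{w=0}^{m-1}\binom{m-1}w\big(G(w+1)-G(w)\big)v^w(1-v)^{m-1-w}\\
&=m2^{-s}N\binom{m-1}{w_0}v^{w_0}(1-v)^{m-1-w_0}\,V(\zeta).
\end{align*}
Since $w_0\geq bt$ and $m-1-w_0\geq D$, equation~\eqref{eq:QR} shows that $Q^t$ divides $\Gamma'$. Therefore $M(z)^t$ divides $W(z):=\Gamma'(2z(1-z))$.

The first line gives $|\Gamma'|_1\leq m3^m$. Hence $\deg W\leq2m$ and $|W|_1\leq m12^m$. By~\eqref{eq:mahler} and $\mah(M)\geq1$, we get $|W/M^t|_1\leq m48^m$. For $|z|\leq2$ it follows that $|W(z)|\leq m192^m|M(z)|^t\leq20^n|M(z)|^t$. On the same disc $|M'|\leq e^{3b}$. Consequently
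\begin{align}\label{eq:W}
|W(z)|\leq\epsilon\qquad\text{for all complex $z$ with }|z-p|\leq\rho .
\end{align}

\paragraph{Flatness.} Let $\sigma:=\max(|1-2p|\rho,2\rho^2)\leq1$, and let $v$ be complex with $|v-u|\leq\sigma$. With $z=p+y$, the equation $v=2z(1-z)$ becomes
\[
y^2-(1-2p)y+(v-u)/2=0 .
\]
Its root of smaller modulus satisfies $|y|^2\leq\sigma/2$ and $|1-2p||y|\leq\sigma$. One of these two bounds gives $|y|\leq\rho$. By~\eqref{eq:W}, $|\Gamma'|\leq\epsilon$ on the disc $|v-u|\leq\sigma$. Cauchy's estimate then gives $\sigma^j|\Gamma^{(j)}(u)|/j!\leq\epsilon$ for every $j\geq1$.

Let $1\leq|S|\leq t$. Suppose that $S$ meets $j_1$ pairs in one bit and $j_2$ pairs in both bits, and put $j=j_1+j_2$. The indicator that the pair $(x,x')$ is mixed is $x+x'-2xx'$, and $G\circ w$ is a symmetric function of these $m$ indicators. By~\eqref{eq:fG} and the chain rule,
\[
\partial_Sf(p)=(1-2p)^{j_1}(-2)^{j_2}\,\frac{\Gamma^{(j)}(u)}{j!\binom mj}.
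\]
As $|S|=j_1+2j_2$, we get $|\partial_Sf(p)|\rho^{|S|}\leq\sigma^j|\Gamma^{(j)}(u)|/j!\leq\epsilon$. Finally, for $|S|>t$ we have $|\partial_Sf(p)|\rho^{|S|}\leq(2\rho)^t\leq\epsilon$.
\end{proof}

\subsection{Conclusion of the Proof}\label{app:end}

Let $\rho:=d^{-1/4}$ and $\ell:=\log(1/\rho)$. By taking $C$ large, we may assume in all three parts that $k$ and $d$ are large and that $k\leq d^{1/4}$. Then $k/\rho^2\leq d^{3/4}$. In (b) and (c) we choose $\beta$ in terms of $p$, and all $d$ coordinates qualify for Lemma~\ref{lem:sq}.

\paragraph{Part (a).} Divide $[\beta,1-\beta]$ into at most $1/\rho$ intervals of length at most $2\rho$. One of them contains at least $d^{3/4}$ of the means of $\cD$. Let $p$ be its midpoint. By Lemma~\ref{lem:sq}, it suffices to find a $(p,\rho,k^{-\Omega(k)})$-flat function on at most $k$ bits.

Put $b:=\lfloor(\log k)/(8C_2)\rfloor$ and $B:=\lceil k^{1/4}\rceil$, and take $M$ from Lemma~\ref{lem:dirichlet}. Since $k\leq(\log d)^2$, we have $\rho\leq e^{-\sqrt k/4}$.

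Suppose first that $|M(p)|\geq e^{-B}$. Apply Lemma~\ref{lem:coin} with $P_j=M^j$ and $J=\lfloor B/b\rfloor$. Then $\lambda\leq e^{-b^2J/3}\leq e^{-bB/6}$, and also $\rho\leq e^{-bB/6}$. With $t=\lfloor k/(C_1B)\rfloor$ we obtain a flat function on at most $k$ bits, with
\[
\epsilon\leq\big(2e^{-bB/6}\big)^t\leq\exp\big(-bk/(14C_1)\big)=k^{-\Omega(k)}.
\]

Suppose next that $|M(p)|<e^{-B}$. Apply Lemma~\ref{lem:mix} with $t=\lfloor k^{7/8}\rfloor$. Since $e^{C_2b}\leq k^{1/8}$, the function has at most $k$ bits, and $e^{3b}\rho\leq e^{-B}$. Thus
\[
\epsilon\leq20^k\big(2e^{-B}\big)^t\leq\exp\big(-k^{9/8}/2\big)\leq k^{-k}.
\]

\paragraph{Part (b).} Let $A':=4(A+1)$. By Lemma~\ref{lem:dirichlet} and the first bound of Lemma~\ref{lem:disc}, for every $b\geq4$ there is an integer polynomial $M_b$ of size at most $b$ with
\[
e^{-A'b^2}\leq|M_b(p)|\leq e^{-b^2/3}.
\]
For each integer $j\geq0$ we build a product $P_j$ of such polynomials. Start with the empty product and with $Y=j$. While $Y\geq16A'$, multiply by $M_b$ for $b=\lfloor\sqrt{Y/A'}\rfloor$, and replace $Y$ by $Y+\log|M_b(p)|$. Since $Y/(4A')\leq b^2\leq Y/A'$, the new value lies between $0$ and $(1-1/(12A'))Y$. The sizes of the factors are therefore dominated by a geometric series. So $P_j$ has size $O_p(\sqrt j)$, and
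\[
e^{-j}\leq|P_j(p)|\leq e^{-j+16A'} .
\]

Lemma~\ref{lem:coin} now applies with $J=\lceil\ell+16A'\rceil$ and some $B=O_p(\sqrt\ell)$, and it gives $\lambda\leq\rho$. The same argument gives accuracy $e^{-\ell}$ from $O_p(\sqrt\ell)$ bits for every large $\ell$, as used in Section~\ref{sec:neg}. Take $t=\lfloor k/(C_1B)\rfloor$, which is $\Omega_p(k/\sqrt{\log d})$ because $k\geq C\sqrt{\log d}$. By Lemma~\ref{lem:sq},
\[
\mathrm{SQ}_k(\Ber(p)^{\otimes d})\geq10^{-4}\,8^{-k}(2\rho)^{-2t}=\exp\big(\Omega_p(k\sqrt{\log d})\big).
\]

\paragraph{Part (c).} Let $M$ be the minimal polynomial of $p$, and let the integer $b$ bound its size. Apply Lemma~\ref{lem:mix} with $t=\lfloor e^{-C_2b}k\rfloor=\Omega_p(k)$. Since $M(p)=0$, we obtain a flat function on at most $k$ bits with $\epsilon\leq20^k(e^{3b}\rho)^t$. By Lemma~\ref{lem:sq},
\[
\mathrm{SQ}_k(\Ber(p)^{\otimes d})\geq2^{-O_p(k)}d^{t/2}=d^{\Omega_p(k)} .
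\]
This completes the proof of Theorem~\ref{thm:neg}. \qed

\end{document}
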